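# When Is the Gittins Policy Heavy-Traffic Optimal in the G/G/1? A Sharp Threshold at Interarrival Tail Index 2

Claude

*Autonomous unpublished manuscript*

## Abstract

How bursty can arrivals be before the Gittins policy stops being the right way to schedule? Gittins minimizes mean queue length in the preemptive M/G/1. Hong and Scully showed that it remains optimal in heavy traffic under renewal arrivals, provided that interarrival times have bounded mean residual life. That assumption excludes every power-law tail.

We determine how far the assumption can be relaxed for a single server. For *every* regularly varying interarrival distribution with tail index $\alpha\in(1,2)$, we construct a distribution of unknown job sizes for which Gittins is worse than optimal by a constant factor in heavy traffic. The policy that beats it differs from Gittins at just one job age per scale.

We complement the construction with upper bounds for the standard Markov-process job model. For $\alpha\in(1,2)$, the factor is at most $(\alpha+1)/(\alpha-1)$. If interarrival times have finite moments of every order below 2, then Gittins is heavy-traffic optimal. Among power laws, therefore, Gittins is heavy-traffic optimal for all job models exactly when $\alpha\ge2$.

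## 1 Introduction

We study preemptive scheduling to minimize the mean number of jobs $\mathbb E[N]$ when job sizes are unknown or partially known. In the M/G/1, the problem is solved by the *Gittins* policy [7, 15], which gives each job a *rank* based on what is known about its size and serves the job of least rank.

Gittins ranks do not depend on the arrival process, so one may hope that the policy is nearly optimal without Poisson arrivals too. Hong and Scully [8] proved this for a large class of renewal processes. For the G/G/1 with arrival rate $\lambda$, their bound is

$$\mathbb E[N]^{\mathrm{Gtn}}-\inf_\pi\mathbb E[N]^\pi\le\lambda(A_{\max}-A_{\min}).\tag{1.1}$$

Here $A_{\min}$ and $A_{\max}$ bound the expected time until the next arrival, given the time since the last one. The right-hand side stays bounded as the load $\rho$ tends to 1. Gittins is therefore *heavy-traffic optimal*: its ratio to the optimum tends to 1.

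For interarrival times with a power-law tail, however, $A_{\max}=\infty$. This leaves a question:

> Is the restriction on interarrival times a limitation of the analysis, or a limitation of Gittins itself?

### 1.1 Results: A Counterexample and a Sharp Threshold

The answer depends on the tail index $\alpha$ of the interarrival times. All of our results concern one server without setup times.

- **For $1<\alpha<2$, Gittins can fail** (Theorem 4.1). For each such interarrival distribution, there is a size distribution for which Gittins's suboptimality gap and the optimum are both $\Theta(\log\frac1{1-\rho})$.
- **The failure is by at most a constant factor** (Theorem 4.2(a)). The heavy-traffic ratio never exceeds $(\alpha+1)/(\alpha-1)$.
- **For $\alpha\ge2$, Gittins is heavy-traffic optimal** (Theorem 4.2(b)). This needs no moment of the job size beyond the mean, and it includes infinite-variance interarrival times with $\alpha=2$.

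### 1.2 Main Obstacles and Key Ideas

**Finding a better policy.** The optimal G/G/1 policy is unknown, so we must exhibit a policy that beats Gittins and analyze both. We divide job ages into geometrically growing *stages* and reorder service only within stages. The effects in different stages then add up exactly.

**Finding where the tail index enters.** Consider two queues with the same arrivals. The second has larger jobs and $\sigma$ times the spare capacity of the first. Look at a busy period of the first queue, and ask whether the second was also empty when it began. With Poisson arrivals, the probability is $\sigma$. With tail index $\alpha<2$, in the regime we use, it is about $\sigma^{1/(\alpha-1)}$, which is much smaller. Our policy exploits this difference.

**Working without second moments.** The analysis in [8] uses the mean residual interarrival time, which may be infinite here. We show that when analyzing jobs of rank below $r$, one can truncate that time at $r$.

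### 1.3 Outline

Sections 2–4 cover related work, the model, and the main results. Section 5 sketches the proofs, and Section 6 collects background. Section 7 proves the busy period estimate, Section 8 gives the counterexample, and Section 9 proves the upper bounds.

## 2 Related Work

### 2.1 Gittins Beyond the M/G/1

Some special cases of Gittins are optimal under arbitrary arrivals. These include Shortest Remaining Processing Time (SRPT) for known sizes [13] and least-attained-service for decreasing hazard rates [12]. A counterexample must avoid these cases.

Scully, Grosof, and Harchol-Balter [14] analyzed Gittins in the M/G/k using the identity now called WINE. The work closest to ours is that of Hong and Scully [8], who combine WINE with a work decomposition law for renewal arrivals. Our upper bounds follow their overall strategy. Bansal, Kamphorst, and Zwart [1] compare a blind policy with SRPT in the heavy-traffic G/G/1, which is a different benchmark. We know of no published G/G/1 in which Gittins fails to be heavy-traffic optimal.

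### 2.2 Heavy Tails and Workload Bounds

Stable heavy-traffic limits for a single queue are known [4, 17]. We apply the usual argument jointly to three coupled queues, then study the limit using Pitman and Uribe Bravo's description of convex minorants [11].

Section 9 treats certain work as server vacations, in the spirit of [6, 16]. Lemma 9.3 is a truncated form of calculations by Kingman [9] and Marshall [10]. Lemma 9.4(b) is a renewal analogue of a known M/G/1 bound [19].

## 3 Model

### 3.1 The G/G/1 in Heavy Traffic

A single server works at rate 1. Job sizes are i.i.d. copies of $S$. Interarrival times are i.i.d. copies of $A/\rho$, independent of the jobs. Both $A$ and $S$ are positive with mean 1, so the arrival rate and the load both equal $\rho$. As in [8], *heavy traffic* means $\rho\to1$ with $A$ and $S$ fixed. We assume $\rho\in[\frac12,1)$ throughout.

We say $A$ has *tail index* $\alpha$ if its tail is regularly varying with index $-\alpha$. That is, $\mathbb P[A>cx]/\mathbb P[A>x]\to c^{-\alpha}$ as $x\to\infty$, for every $c>0$.

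Policies are preemptive and non-idling. They may depend on $\rho$ and on everything observed in the current busy period, including arrival times. Earlier busy periods carry no useful information. We work in steady state and write
$$\mathrm{OPT}=\inf_\pi\mathbb E[N]^\pi.$$
This is finite, because under preemptive last-come first-served a response time is a busy period. We write $x\wedge y=\min\{x,y\}$.

### 3.2 Job Models and the Gittins Policy

Our counterexample has *unknown sizes*. The scheduler knows the distribution of $S$ and each job's *age*, meaning the service it has received. The Gittins rank at age $x$ is

$$\mathrm{rank}(x)=\inf_{y>x}\frac{\mathbb E[(S\wedge y)-x\mid S>x]}{\mathbb P[S\le y\mid S>x]}.\tag{3.1}$$

Ties are broken in order of arrival.

Our upper bounds cover every *Markov-process job model* [8, Section 3.3]. In such a model, each job has an observable state that evolves during service as an independent Markov process, and its rank is a function of that state. Known and unknown sizes are special cases. We adopt the technical conventions of [8]: the stopping problem defining the rank is well posed, and recyclings (Section 6) occur at a finite rate.

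## 4 Main Results

**Theorem 4.1.** *Let $A$ have tail index $\alpha\in(1,2)$. There exist a size distribution $S$, a policy* Pause *that ranks jobs by age alone, and constants $c,c'>0$, none depending on $\rho$, such that the following holds. In the G/G/1 with unknown sizes, for all $\rho$ sufficiently close to 1,*

$$\mathbb E[N]^{\mathrm{Gtn}}-\mathbb E[N]^{\mathrm{Pause}}\ge c\log\frac1{1-\rho}
\qquad\text{and}\qquad
\mathbb E[N]^{\mathrm{Gtn}}\le c'\log\frac1{1-\rho}.$$

*In particular, $\liminf_{\rho\to1}\mathbb E[N]^{\mathrm{Gtn}}/\mathrm{OPT}>1$.*

The next theorem shows that the ratio cannot be made unbounded and that the range of $\alpha$ cannot be enlarged. It does not require regular variation.

**Theorem 4.2.** *Consider the G/G/1 with any Markov-process job model.*

*(a) If $\mathbb E[A^p]<\infty$ for some $p\in(1,2)$, then*
$$\limsup_{\rho\to1}\frac{\mathbb E[N]^{\mathrm{Gtn}}}{\mathrm{OPT}}\le\frac{p+1}{p-1}.$$

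*(b) If $\mathbb E[A^p]<\infty$ for every $p\in(1,2)$, then $\lim_{\rho\to1}\mathbb E[N]^{\mathrm{Gtn}}/\mathrm{OPT}=1$.*

A distribution with tail index $\alpha$ has finite moments of all positive orders below $\alpha$. The two theorems thus give the threshold.

**Corollary 4.3.** *Let $A$ have tail index $\alpha>1$. Gittins is heavy-traffic optimal in the G/G/1 for every Markov-process job model if and only if $\alpha\ge2$.*

### 4.1 Remarks on Main Results

**What this says about [8].** The interarrival assumption [8, Assumption 3.2] cannot be dropped from the heavy-traffic theorem [8, Theorem 4.3]. Nor can it be replaced by $\mathbb E[A^p]<\infty$ for any single $p<2$. For tail index $\alpha\in(1,2)$, no load-independent bound like (1.1) is possible.

**The nature of the counterexample.** The distribution $S$ is designed for the purpose, and the ratio we prove exceeds 1 by a small, non-explicit amount. The interarrival distribution needs no design: it can be Pareto.

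## 5 Proof Overview

### 5.1 The Counterexample

Each stage begins with a *steady part*, during which jobs complete at a constant rate. It ends with a *deferred part*, consisting of a stretch with no completions followed by a stretch with frequent ones. A small fraction $w$ of the jobs entering a stage reach its deferred part.

The deferred part is slightly more efficient on average, so Gittins runs each job straight through the stage. But an interruption during a deferred part is costly, since service has been invested and has not yet paid off. Under Gittins, a deferred part is in progress with probability of order $w$.

Pause postpones deferred parts until no work at lower ages remains. That typically happens inside a very long interarrival time, when interruptions are unlikely. A deferred part is then in progress with probability $O(w^{1/(\alpha-1)})$, which is $o(w)$ when $\alpha<2$.

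Pause thus saves a constant number of jobs in each of $\Theta(\log\frac1{1-\rho})$ stages, and each stage holds $O(1)$ jobs on average.

### 5.2 The Upper Bounds

WINE expresses $\mathbb E[N]$ as an integral over ranks. We show that Gittins loses at most one job per unit of $\log(\text{rank})$, while $\mathrm{OPT}\ge(\frac12-o(1))\log\frac1{1-\rho}$. Together with a cutoff for large ranks, this gives Theorem 4.2(a).

For (b), we show that a significant loss at rank $r$ requires the truncated second moment of $A$ to grow by a constant factor near $r$. Under the hypothesis of (b), such scales have density zero.

## 6 Background on WINE and $r$-Work

Let $S_r(x)$ be the service a job in state $x$ needs in order to complete or reach rank at least $r$. The system's *$r$-work* $W_r$ is the sum of these amounts over the jobs present.

**Lemma 6.1** ([14, Lemma 6.2 and Theorem 6.3]; [15, Section VI]).

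*(a) (WINE) For every state $x$, $\int_0^\infty\mathbb E[S_r(x)]\,r^{-2}\,dr=1$. Under every policy, $\mathbb E[N]=\int_0^\infty\mathbb E[W_r]\,r^{-2}\,dr$.*

*(b) $\mathbb E[S_r(x)]$ is at most $r$ times the probability that a job started at $x$ completes before reaching rank at least $r$.*

An *excursion* is a maximal stretch of a job's service during which its rank is below $r$. The *fresh* excursion starts at arrival and has length $S_r$, possibly 0. Later excursions are *recycled*, and their starts are *recyclings*.

By (b) and the Markov property, an excursion's length $Y$ satisfies

$$\mathbb E[(Y-t)^+]\le r\,\mathbb P[Y>t]\qquad(t\ge0),\tag{6.1}$$

conditionally on the history at its start. In particular, $Y$ has an exponentially bounded tail. A job completes in at most one excursion, so (b) also shows that its excursions have total mean length at most $r$.

We use two classical facts.

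- **Kingman's bound** [9]. A random walk whose steps have mean $-\mu<0$ and variance $v$ has expected maximum at most $v/(2\mu)$.
- **Brumelle's formula** [5]. A queue with arrival rate $\rho$, sizes $S'$, and first-come first-served (FCFS) waiting time $Q$ has mean work $\rho\,\mathbb E[S']\mathbb E[Q]+\rho\,\mathbb E[S'^2]/2$.

## 7 Nested Busy Periods under Power-Law Arrivals

In this section and the next, $A$ has tail index $\alpha\in(1,2)$. Define

$$\theta=\frac1{\alpha-1}>1,\qquad\Psi(x)=\mathbb E[(A-x)^+],\qquad L=\Psi^{-1}.$$

By Karamata's theorem [3], as $x\to\infty$,

$$\Psi(x)\sim\theta x\,\mathbb P[A>x],\qquad\mathbb E[(A\wedge x)^2]=O(x\Psi(x)).\tag{7.1}$$

Thus $\Psi$ is regularly varying with index $1-\alpha$, and $L(cd)\sim c^{-\theta}L(d)$ as $d\to0$.

Let $U_x(t)$ be the work in a stationary queue with our arrivals and with sizes $S\wedge x$. Its spare capacity is
$$d(x)=1-\rho\,\mathbb E[S\wedge x].$$
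For $x<y$, let $T(x,y)$ be the total time for which $U_x=0$ between the start of the current busy period of $U_y$ and time 0. Set $T(x,y)=0$ if $U_y(0)=0$.

**Proposition 7.1.** *For each $\sigma\in(0,1)$ there is $\zeta>0$, depending only on $\sigma$ and $A$, with the following property. For any $S$, $\rho$, and $x<y$, write $d=d(x)$. If*

$$d\le\zeta,\qquad d(y)\le\sigma d,\qquad\mathbb E[(S\wedge y)^2]\le\zeta\,d\,L(d),$$

*then $\mathbb P[T(x,y)\le\zeta L(d)]\le2\sigma^\theta$.*

*Proof.* Suppose not, and take a sequence of counterexamples with $\zeta\to0$. Along it, $d\to0$ and $L=L(d)\to\infty$. Lowering $y$ can only lower $T(x,y)$ and $\mathbb E[(S\wedge y)^2]$, so we may assume $d(y)=\sigma d$.

*Step 1: reduction to three workloads.* Let $\bar\sigma=(1+\sigma)/2$. Define sizes
$$S^{(1)}=S\wedge x,\qquad S^{(\sigma)}=S\wedge y,\qquad S^{(\bar\sigma)}=\tfrac12\big(S^{(1)}+S^{(\sigma)}\big).$$
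For $s\in\{\sigma,\bar\sigma,1\}$, the queue with sizes $S^{(s)}$ has spare capacity $sd$. Let $U^{(s)}$ be its work at time 0.

All three queues are empty just before the current busy period of $U_y$ starts. From then on, each one's work equals its arrived work, minus elapsed time, plus its idle time. The first two terms cancel in a second difference, and the queue with sizes $S^{(\sigma)}$ has no idle time. Hence

$$T(x,y)\ge U^{(1)}+U^{(\sigma)}-2U^{(\bar\sigma)}.\tag{7.2}$$

*Step 2: the joint limit.* Number the jobs backward from the last arrival before time 0. Let $Q^{(s)}$ be that arrival's FCFS waiting time in queue $s$. The difference $U^{(s)}-Q^{(s)}$ is tight, being bounded in absolute value by one job size plus the time since the last arrival. By Lindley's recursion,

$$\rho Q^{(s)}=\max_{n\ge0}\big(Z_n-sdn+E^{(s)}_n\big),$$

where $Z_n=\sum_{i\le n}(1-A_i)$ and $E_n^{(s)}=\rho\sum_{i\le n}(S_i^{(s)}-\mathbb E[S^{(s)}])$.

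For $s>0$, let $M_d(s)=L^{-1}\max_n(Z_n-sdn)$. By the Hájek–Rényi inequality, for fixed $\gamma\in(0,\sigma)$,

$$\mathbb P\Big[\sup_n\frac{|E_n^{(s)}|}{L+dn}>\gamma\Big]\le\frac{\zeta dL}{\gamma^2}\sum_{n\ge1}\frac1{(L+dn)^2}\le\frac\zeta{\gamma^2}\to0.$$

So with probability tending to 1,

$$M_d(s+\gamma)-\gamma\le\rho Q^{(s)}/L\le M_d(s-\gamma)+\gamma.\tag{7.3}$$

By (7.1), $(L/d)\,\mathbb P[A>L]\to\alpha-1$. The stable functional limit theorem [18, Section 4.5] gives $Z_{\lfloor tL/d\rfloor}/L\Rightarrow\mathcal Z(t)$, a mean-zero $\alpha$-stable process with no upward jumps. Let
$$M(s)=\sup_{t\ge0}\,(\mathcal Z(t)-st).$$
This function is finite and convex on $(0,\infty)$, hence continuous.

To handle the infinite horizon, fix $s>0$ and choose $K$ with $\Psi(KL)\le sd/2$ for small $d$. Replacing $A_i$ by $A_i\wedge KL$ increases $M_d(s)$. The new steps have mean at most $-sd/2$ and, by (7.1), variance $O(Ld)$. Kingman's bound gives $\mathbb E[M_d(s)]=O(1)$.

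The terms of $M_d(s)$ with $n\ge t_0L/d$ are at most $M_d(s/2)-st_0/2$. For large $t_0$, they are therefore negative with probability close to 1, uniformly in small $d$. It follows that the finite-dimensional distributions of $M_d$ converge to those of $M$. Letting $\gamma\to0$ in (7.3), we obtain

$$\frac\rho L\big(U^{(1)}+U^{(\sigma)}-2U^{(\bar\sigma)}\big)\Rightarrow\Delta:=M(1)+M(\sigma)-2M(\bar\sigma)\ge0.\tag{7.4}$$

*Step 3: the probability that $\Delta=0$.* If $\Delta=0$, then $M$ is affine on $[\sigma,1]$. The concave majorant of $\mathcal Z$ then has no linear face with slope in $(\sigma,1)$, because a face of slope $s$ gives $M$ a kink at $s$.

By [11, Corollary 3] applied to $-\mathcal Z$, the lengths $t$ and increments $z$ of the faces form a Poisson process with intensity $\mathbb 1(z>0)\,t^{-1}dt\,\mathbb P[\mathcal Z(t)\in dz]$. We have $\mathcal Z(t)\overset d=t^{1/\alpha}\mathcal Z(1)$ and $\mathbb P[\mathcal Z(1)>0]=1/\alpha$ [2, Chapter VIII]. So the mean number of faces with slope in $(\sigma,1)$ is

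$$\int_0^\infty\mathbb P\big[\sigma<t^{1/\alpha-1}\mathcal Z(1)<1\big]\frac{dt}t=\frac1\alpha\cdot\frac{\log(1/\sigma)}{1-1/\alpha}=\theta\log\frac1\sigma.$$

Hence $\mathbb P[\Delta=0]\le\sigma^\theta$. By (7.2), (7.4), and the portmanteau theorem, $\limsup\mathbb P[T(x,y)\le\zeta L]\le\sigma^\theta$. This is a contradiction. ∎

## 8 Lower Bounding Gittins's Suboptimality Gap

### 8.1 The Size Distribution

**Parameters.** We make four choices, in this order.

1. Choose $w\in(0,\frac14)$ with $2(2w)^\theta\le w/400$. This is possible because $\theta>1$. Let $\zeta$ be given by Proposition 7.1 with $\sigma=2w$.

2. Choose $q\in(0,w/100)$ with $\sqrt{2/q}<q^{-1/\alpha}<w/(4q)$, and let $\ell_*=1+2\log(1/q)$. For $j\ge1$, define $r_j$ by $\Psi(r_j)/r_j=q^{j+j_0}$. Regular variation gives $r_{j+1}/r_j\to q^{-1/\alpha}$. Fix $j_0\ge0$ so large that $r_1>4$ and
$$\sqrt{2/q}\le r_{j+1}/r_j\le w/(4q)\qquad\text{for all }j\ge1.\tag{8.1}$$

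3. Choose $\beta\in(0,\frac14)$ with $(4\beta)^{-\theta}>40\ell_*^2/\zeta$. Let $p_j=\beta q^{j+j_0}$ and $\mu_j=p_jr_j=\beta\Psi(r_j)$.

4. Choose $\eta\in(0,w/8)$. We fix its value in Section 8.5. No constant before then depends on it.

**One stage.** Let $\bar F$ be the survival function on $[0,\ell]$ with $\bar F(0)=1$ and the following hazard rate.

| Interval | Hazard rate | Right endpoint determined by |
|---|---|---|
| $[0,u)$ | $1-\eta$ | $\bar F(u)=w$ |
| $[u,u+v)$ | $0$ | $wv=\frac{w-q}2-\frac{\eta(1-w)}{1-\eta}$ |
| $[u+v,\ell)$ | $2$ | $\bar F(\ell)=q$ |

The first row is the steady part, and the other two form the deferred part. We have $0<v<\frac12$ and $u+v+1<\ell\le\ell_*$. The choice of $v$ makes $\int_0^\ell\bar F=1-q$.

Define

$$c(y)=1-\frac q{\bar F(y)},\qquad m(y)=\frac{\int_y^\ell\bar F}{\bar F(y)},\qquad g(y)=c(y)-m(y).$$

From position $y$, the probability of completing within the stage is $c(y)$, and the mean remaining service within the stage is $m(y)$.

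**Lemma 8.1.**

*(a) $g(0)=0$, and $0<g(y)\le1\wedge m(y)$ on $(0,\ell)$.*

*(b) $g(y)\le(2\eta/w)\,m(y)$ on $[0,u]$.*

*(c) $\bar F(y)g(y)\ge w/16$ on $[u+v,u+v+1]$.*

*Proof.* We have $\bar F(y)g(y)=\int_0^y(1-\text{hazard})\,\bar F$. This increases on $[0,u+v]$ and then decreases to 0 at $\ell$. Also $c\le1$, and $c\le2m$ because the hazard is at most 2. This proves (a).

On $[0,u]$, we have $g\le\eta/w$ and $m=c-g\ge1-q/w-\eta/w\ge\frac12$. This proves (b).

On $[u+v,u+v+1]$, we have $\bar Fg=(\bar F-q)/2\ge(we^{-2}-q)/2\ge w/16$. ∎

**All stages.** Let
$$a_0=1-(1-q)\sum_{j\ge1}\mu_j,\qquad a_j=a_{j-1}+\ell r_j.$$
By (8.1), $\sum_j\mu_j\le2\beta$, so $a_0\in(\frac12,1)$. Define $S$ by $S\ge a_0$ and

$$\mathbb P[S>a_{j-1}+r_jy]=p_j\bar F(y)\qquad(j\ge1,\ 0\le y\le\ell).$$

Then $\mathbb P[S=a_0]=1-p_1$ and $\mathbb E[S]=1$. *Stage* $j\ge1$ is the age interval $[a_{j-1},a_j)$, and stage 0 is $[0,a_0)$. A job of age $a_{j-1}+r_jy$ in stage $j$ has *position* $y$. The deferred part of stage $j$ starts at age $b_j=a_{j-1}+ur_j$.

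Let $\delta_j=\mathbb E[(S-a_j)^+]=(1-q)\sum_{i>j}\mu_i$. By (8.1),

$$(1-q)\mu_j\le\delta_{j-1}\le2\mu_j,\qquad\sqrt{2q}\le\delta_j/\delta_{j-1}\le w/4.\tag{8.2}$$

Also $a_j\le3\ell_*r_j$, and $\mu_jr_j=p_jr_j^2$ at least doubles from each $j$ to the next. Therefore

$$\mathbb E[(S\wedge a_j)^2]\le1+\sum_{i\le j}p_ia_i^2\le1+18\ell_*^2\mu_jr_j.\tag{8.3}$$

### 8.2 The Two Policies

**Lemma 8.2.** *In stage 0, the Gittins rank is decreasing and less than 2. In stage $j\ge1$, it equals $r_j$ at age $a_{j-1}$ and lies in $[r_j/2,r_j)$ at all other ages.*

*Proof.* For $x<a_0$, only $y\ge a_0$ matters in (3.1), and each such ratio decreases in $x$ at rate at least 1. Taking $y=a_0$ gives $(a_0-x)/(1-p_1)<2$.

From stage $j$ onward, the hazard rate is at most $2/r_j$, so the rank is at least $r_j/2$. From a position $y>0$, serving to the end of the stage gives the ratio $r_jm(y)/c(y)<r_j$.

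From position 0, serving to position $y$ gives the ratio $r_j\int_0^y\bar F/(1-\bar F(y))$. This is at least $r_j$ because $\bar Fg\ge0$, with equality at $y=\ell$. Serving further cannot help, since the later hazard is at most $2/r_{j+1}<1/r_j$. ∎

So Gittins gives priority to lower stages, and within a stage it serves jobs one at a time in arrival order.

**Definition 8.3.** *Pause* uses the Gittins rank function, except that the rank at age $b_j$ is $2r_j$ for each $j\ge1$.

Since $2r_j<r_{j+1}/2$, Pause also gives priority to lower stages. A job that reaches age $b_j$ waits until no job of lower age is present. It then runs to the end of the stage, interrupted only by lower stages.

Let $N_0$ count the jobs present with size $a_0$, and let $N_j$ count those with size in $(a_{j-1},a_j]$. The process $N_0$ is the same under both policies. For $j\ge1$, let $\Gamma_j$ be the sum of $g(\text{position})$ over the jobs currently in stage $j$, and let
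$$\kappa_j=\mathbb E[U_{a_j}]/r_j.$$

**Lemma 8.4.** *Under both policies, for $j\ge1$,*

$$\mathbb E[N_j]=\frac{\mathbb E[U_{a_j}-U_{a_{j-1}}]}{r_j}+\mathbb E[\Gamma_j],\qquad0\le\mathbb E[\Gamma_j]\le\kappa_j.$$

*Proof.* Both policies serve work below age $a_j$ whenever there is any, so the amount of such work is $U_{a_j}$. The remaining stage-$j$ work of all jobs present is thus $U_{a_j}-U_{a_{j-1}}$.

Condition on the ages of the jobs present. For each job, take its probability of completing in stage $j$, and subtract $1/r_j$ times its mean remaining stage-$j$ work. For a job at position $y$ in stage $j$, the result is $g(y)$. For a job in an earlier stage, it is a multiple of $g(0)=0$. For a job in a later stage, it is 0. Summing over jobs gives the identity. The inequalities follow from $0\le g\le m$. ∎

The first term does not depend on the policy, so it remains to compare the two values of $\mathbb E[\Gamma_j]$.

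### 8.3 Policy-Independent Estimates

For $\rho$ near 1, let $J$ be the largest $j$ with $\delta_j\ge1-\rho$. By (8.2), $J=\Theta(\log\frac1{1-\rho})$.

**Lemma 8.5.** *There is a constant $C$, independent of $\rho$ and $\eta$, such that $\kappa_j\le C$ for all $j\ge1$ and $\sum_{j>J}\kappa_j\le2C$.*

*Proof.* By (8.2), $\delta_j=\Theta(\Psi(r_j))$. So we can choose $K$ with $\Psi(Kr_j)\le\delta_j/2$ for all $j\ge1$.

Let $Q$ be the FCFS waiting time with sizes $S\wedge a_j$. Then $\rho Q$ is at most the maximum of a walk with steps $\rho(S\wedge a_j)-(A\wedge Kr_j)$. These steps have mean at most
$$\rho(1-\delta_j)-1+\delta_j/2\le-(\delta_j+1-\rho)/2.$$
By (7.1) and (8.3), their variance is $O(r_j\delta_j)$. Kingman's bound and Brumelle's formula give $\kappa_j\le C\delta_j/(\delta_j+1-\rho)$. Both claims follow, using (8.2) for the sum. ∎

Define the event
$$\mathcal B_j=\{T(a_{j-1},b_j)\le\ell r_j\}.$$

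**Lemma 8.6.** *There is $j_1$, independent of $\rho$, such that $\mathbb P[\mathcal B_j]\le w/400$ for $j_1\le j\le J$.*

*Proof.* We check the hypotheses of Proposition 7.1 with $x=a_{j-1}$ and $y=b_j$. For $j\le J$,

$$d=1-\rho+\rho\delta_{j-1}\in[\delta_{j-1},2\delta_{j-1}]\subseteq[\mu_j/2,\,4\mu_j].$$

Since $\int_u^\ell\bar F\le w(1-q)$, (8.2) gives

$$d(b_j)\le2\delta_j+w(1-q)\mu_j\le\tfrac32w\,\delta_{j-1}\le2wd.$$

Next, $L(d)\ge L(4\beta\Psi(r_j))\sim(4\beta)^{-\theta}r_j$. For all large $j$, we therefore have $d\le\zeta$ and
$$\zeta L(d)\ge40\ell_*^2r_j\ge\ell r_j.$$
For large $j$, (8.3) then gives $\zeta dL(d)\ge20\ell_*^2\mu_jr_j\ge\mathbb E[(S\wedge b_j)^2]$. The proposition yields $\mathbb P[\mathcal B_j]\le2(2w)^\theta\le w/400$. ∎

### 8.4 The Cost of Interruptions

**Lemma 8.7.** $\ \mathbb E[\Gamma_j]^{\mathrm{Pause}}\le\mathbb P[\mathcal B_j]+2C\eta/w$.

*Proof.* By Lemma 8.1(b), jobs at positions up to $u$ contribute at most $(2\eta/w)\kappa_j$ in expectation. At most one job has a position in $(u,\ell)$, and it contributes at most 1.

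Suppose there is such a job at time 0. When it left age $b_j$, no job of lower age was present, so $U_{b_j}=0$. Since then, it has been served whenever $U_{a_{j-1}}=0$, and it has received less than $\ell r_j$ service. Hence $\mathcal B_j$ occurs. ∎

**Lemma 8.8.** $\ \mathbb E[\Gamma_j]^{\mathrm{Gtn}}\ge w/80-\mathbb P[\mathcal B_j]$.

*Proof.* Condition on all arrival times, on every job's value of $S\wedge a_{j-1}$, and on which jobs reach stage $j$. This determines $U_{a_{j-1}}$. The stage-$j$ service requirements remain i.i.d., and Gittins serves them in arrival order while $U_{a_{j-1}}=0$.

Let $-\tau$ be the latest time such that $U_{a_{j-1}}$ is zero for exactly $\ell r_j$ time units in $[-\tau,0]$. Our conditioning determines $\tau$.

Starting from the state at time $-\tau$, imagine serving the stage-$j$ requirements back to back for $\ell r_j$ time units, never waiting for a job to arrive. Let $\xi$ be the position of the job in progress at the end. If $\mathcal B_j$ fails, then $U_{a_j}\ge U_{b_j}>0$ throughout $[-\tau,0]$. In that case the real system performs exactly the imagined service, and $\Gamma_j=g(\xi)$. Since $g\le1$,

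$$\mathbb E[\Gamma_j]\ge\mathbb E[g(\xi)]-\mathbb P[\mathcal B_j].$$

Measure imagined time in units of $r_j$. A job started at time $s$ contributes $\bar F(\ell-s)g(\ell-s)$ to $\mathbb E[g(\xi)]$. By Lemma 8.1(c), this is at least $w/16$ when $s$ lies in the window $[\ell-u-v-1,\,\ell-u-v]$.

The hazard is at least $\frac12$ outside a stretch of length $v<\frac12$. So the job in progress when the window opens leaves the stage within the window with probability at least $1-e^{-1/4}>\frac15$. When it does, a new job starts. Hence $\mathbb E[g(\xi)]\ge w/80$. ∎

### 8.5 Proof of Theorem 4.1

Fix $\eta\in(0,w/8)$ with $2C\eta/w\le w/200$. By Lemmas 8.4 and 8.6–8.8, for $j_1\le j\le J$,

$$\mathbb E[N_j]^{\mathrm{Gtn}}-\mathbb E[N_j]^{\mathrm{Pause}}\ge\frac w{80}-\frac{2w}{400}-\frac w{200}=\frac w{400}.$$

For every other $j\ge1$, the difference is at least $-\kappa_j$. Summing over $j$ and using Lemma 8.5,

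$$\mathbb E[N]^{\mathrm{Gtn}}-\mathbb E[N]^{\mathrm{Pause}}\ge\frac{wJ}{400}-O(1).$$

For the upper bound, Lemma 8.4 gives $\mathbb E[N_j]\le2\kappa_j$. Stage 0 is served FCFS, so $N_0\le1+U_{a_0}/a_0\le1+2U_{a_1}$. Thus
$$\mathbb E[N]^{\mathrm{Gtn}}\le2CJ+O(1).$$
The theorem follows from $J=\Theta(\log\frac1{1-\rho})$. ∎

## 9 Upper Bounds and Heavy-Traffic Optimality

We now allow any $A$ and any Markov-process job model. For a rank $r$, we use the following notation.

- $V_r$ is the work in a queue with our arrivals and with sizes $S_r$. Its load is $\rho_r=\rho\,\mathbb E[S_r]$.
- $D_r=W_r-V_r$.
- $H_r$ is the long-run sum, per unit time, of $Y^2/2$ over recycled excursion lengths $Y$. It does not depend on the policy, and $H_r\le r^2$ by Section 6.
- $e_r=\mathbb E[A_{\mathrm{res}}\wedge r\mid V_r=0]$, where $A_{\mathrm{res}}$ is the time until the next arrival.

Under any policy, $D_r\ge0$. It jumps up by $Y$ at each recycling, and it decreases at rate at most $\mathbb 1(V_r=0)$.

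The arrivals that find $V_r=0$ split the path of $V_r$ into i.i.d. *cycles*. A cycle is a busy period $B$, possibly of length 0, followed by an idle period $I$. We have $\mathbb E[B]/\mathbb E[I]=\rho_r/(1-\rho_r)$.

### 9.1 Comparing $r$-Work Across Policies

**Lemma 9.1.** *Under Gittins, $\mathbb E[D_r]\le r\wedge r^2$ and $\mathbb E[D_r]\le\dfrac{H_r}{1-\rho_r}+e_r$.*

*Proof.* Gittins serves $r$-work whenever there is any, so recyclings occur only when $W_r=0$. After a recycling of length $Y$, we have $D_r(t)=(Y-\iota(t))^+$ until the next one, where $\iota(t)$ is the idle time of $V_r$ since the recycling. In particular,
$$\mathbb E[D_r\mathbb 1(V_r=0)]=H_r.$$

Given the history at the recycling, $Y$ is independent of $\iota$. Integrating (6.1) over time gives $\mathbb E[D_r]\le r\,\mathbb P[D_r>0]$. A job's excursions have total mean length at most $r$, so $\mathbb P[D_r>0]\le\mathbb P[W_r>0]\le r$. This proves the first bound.

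Let $D^*$ be the value of $D_r$ at the start of a typical cycle. Summing (6.1) over cycle starts, instead of integrating over time, gives $\mathbb E[D^*]\le r$.

The cycle $(B,I)$ is independent of $D^*$. During its busy period, $D_r=D^*$. At time $t$ into its idle period, $D_r\ge(D^*-t)^+$. Let $I_e$ have density $\mathbb P[I>t]/\mathbb E[I]$, independently of $D^*$. This is also the law of $A_{\mathrm{res}}$ given $V_r=0$. By Jensen's inequality,

$$\frac{H_r}{1-\rho_r}\ge\mathbb E[(D^*-I_e)^+]=\mathbb E[D^*]-\mathbb E[D^*\wedge I_e]\ge\mathbb E[D^*]-e_r.$$

Substituting into $\mathbb E[D_r]=H_r+\rho_r\mathbb E[D^*]$ proves the second bound. ∎

**Lemma 9.2.** *Under any policy, for all $\varepsilon\in(0,1)$,*
$$\mathbb E[D_r]\ge(1-\varepsilon)\frac{H_r}{1-\rho_r}-\frac{e_r}\varepsilon.$$

*Proof.* Feed the recycled excursions, at their recycling times, into an auxiliary FCFS queue served at rate $\mathbb 1(V_r=0)$. Its work is at most $D_r$.

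Consider an excursion of length $Y$ whose auxiliary service starts at time $\tau$. Let $R=A_{\mathrm{res}}(\tau)$. At time $\tau+R$ a cycle starts, and $z=(Y-R)^+$ of the excursion remains. The cycles $(B_n,I_n)$ from then on are independent of $z$. The subsequent time integral of the excursion's remaining work has conditional mean

$$\frac{z^2}2+\mathbb E[B]\sum_{n\ge0}\mathbb E[(z-I_1-\dots-I_n)^+]\ge\frac{z^2}2\Big(1+\frac{\mathbb E[B]}{\mathbb E[I]}\Big)=\frac{z^2}{2(1-\rho_r)}.$$

Here we integrated the bound $\sum_{n\ge0}\mathbb P[I_1+\dots+I_n\le x]\ge x/\mathbb E[I]$, which follows from Wald's identity.

Now $z^2\ge(1-\varepsilon)Y^2-(Y\wedge R)^2/\varepsilon$. It therefore suffices to show that $(Y\wedge R)^2/2$ accumulates over excursions at rate at most $(1-\rho_r)e_r$.

Both $\tau$ and $R$ are determined by the history at the recycling, the arrival times, and the trajectories of other jobs. So $Y$ and $R$ are independent given that history. By (6.1),

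$$\mathbb E\Big[\frac{(Y\wedge R)^2}2\Big]=\mathbb E\int_0^R\big((Y\wedge R)-t\big)^+dt\le\mathbb E\int_0^{Y\wedge R}\big(r\wedge(R-t)\big)\,dt.$$

The last integral is that of $r\wedge A_{\mathrm{res}}$ over $[\tau,\tau+Y\wedge R)$. These intervals are disjoint for different excursions, and $V_r=0$ on them. The rate is thus at most $\mathbb E[(r\wedge A_{\mathrm{res}})\mathbb 1(V_r=0)]=(1-\rho_r)e_r$. ∎

Together, the lemmas show that for every policy $\pi$,
$$(1-\varepsilon)\,\mathbb E[W_r]^{\mathrm{Gtn}}\le\mathbb E[W_r]^\pi+\min\{r^2,\,r,\,2e_r/\varepsilon\}.$$
By WINE,

$$(1-\varepsilon)\,\mathbb E[N]^{\mathrm{Gtn}}\le\mathrm{OPT}+\int_0^\infty\frac{\min\{r^2,\,r,\,2e_r/\varepsilon\}}{r^2}\,dr.\tag{9.1}$$

### 9.2 Lower Bounds on the Optimum

Let $\varphi_t(x)=\int_0^{|x|}(s\wedge t)\,ds$. This function is convex and satisfies $\varphi_t(x+y)\le2\varphi_t(x)+2\varphi_t(y)$. Let $f_t(x)$ equal $x^2/2$ for $x\ge0$ and $\varphi_t(x)$ for $x<0$. Finally, define the truncated second moment
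$$h(r)=\mathbb E[\varphi_r(A)].$$

**Lemma 9.3.** *For all $r,t>0$,*

$$\mathbb E[V_r]\ge\rho_r\left(\frac{\rho\,\mathbb E[f_t(S_r-A/\rho)]}{1-\rho_r}-\mathbb E[A_{\mathrm{res}}\wedge t\mid V_r=0]\right).$$

*Proof.* Let $Q$ be the FCFS waiting time with sizes $S_r$. It has a finite second moment, since $S_r$ has an exponentially bounded tail. Let $X=S_r-A/\rho$ be independent of $Q$. Because $f_t''$ is nondecreasing and $Q\ge0$,

$$\tfrac12\big((Q+X)^+\big)^2+\varphi_t\big((Q+X)^-\big)=f_t(Q+X)\ge\tfrac12Q^2+QX+f_t(X).$$

Take expectations, using $(Q+X)^+\overset d=Q$ and $\rho\,\mathbb E[X]=-(1-\rho_r)$. Since $(Q+X)^-$ is the idle time between consecutive arrivals,
$$\rho\,\mathbb E[\varphi_t((Q+X)^-)]=\mathbb E[(A_{\mathrm{res}}\wedge t)\mathbb 1(V_r=0)].$$
So $\mathbb E[Q]$ is at least the expression in parentheses. Brumelle's formula gives $\mathbb E[V_r]\ge\rho_r\mathbb E[Q]$. ∎

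**Lemma 9.4.** *Suppose $A$ is not deterministic.*

*(a) There are $r_0\ge1$ and $K$, independent of $\rho$, such that for all $r\ge r_0$,*
$$\frac{h(r)}{1-\rho_r}\le K\big(\mathbb E[V_r]+e_r\big).$$

*(b) $\mathrm{OPT}\ge(\frac12-o(1))\log\frac1{1-\rho}$ as $\rho\to1$.*

*Proof.* Let $\bar s=\mathbb E[S_r]\in[0,1]$ and $c_0=\min_{x\in[0,1]}\mathbb E[\varphi_1(x-A)]>0$. For $t\ge1$, Jensen's inequality gives

$$\mathbb E[f_t(S_r-A/\rho)]\ge\mathbb E[\varphi_t(\bar s-A/\rho)]\ge c_0.\tag{9.2}$$

(a) For $r\ge1$,
$$h(r)\le2\,\mathbb E[\varphi_r(\bar s-A/\rho)]+1\le(2+1/c_0)\,\mathbb E[f_r(S_r-A/\rho)].$$
By Lemma 6.1(a), $\mathbb E[S_{r_0}]>0$ for some $r_0\ge1$. So $\rho_r$ is bounded away from 0 for $r\ge r_0$. Now apply Lemma 9.3 with $t=r$.

(b) SRPT minimizes $N$ on every sample path [13], so it suffices to treat known sizes, where $S_r=S\,\mathbb 1(S<r)$. Fix $x_0>2$. WINE and Lemma 9.3 with $t=1$ give

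$$\mathrm{OPT}\ge\rho_{x_0}\int_{x_0}^\infty\frac{\rho\,\mathbb E[f_1(S_r-A/\rho)]}{r^2(1-\rho_r)}\,dr-1.$$

If $S$ is bounded, take $x_0$ above its support. Then (9.2) gives $\mathrm{OPT}=\Omega(\frac1{1-\rho})$.

Otherwise, apply Jensen's inequality in $A$ to get
$$\mathbb E[f_1(S_r-A/\rho)]\ge\tfrac12(1-2/x_0)^2\,\mathbb E[S^2\mathbb 1(x_0\le S<r)].$$
Let $\nu(x)=\rho\,\mathbb E[S\,\mathbb 1(S\le x)]$, so that $1-\rho_r\le1-\nu(x)$ for $r>x$. By Tonelli's theorem,

$$\int_{x_0}^\infty\frac{\rho\,\mathbb E[S^2\mathbb 1(x_0\le S<r)]}{r^2(1-\rho_r)}\,dr\ge\int_{[x_0,\infty)}\frac{d\nu(x)}{1-\nu(x)}\ge\log\frac{1-\rho_{x_0}}{1-\rho}.$$

Since $S$ is unbounded, $1-\rho_{x_0}$ stays bounded away from 0. Let $\rho\to1$ and then $x_0\to\infty$. ∎

### 9.3 Proof of Theorem 4.2

If $A$ is deterministic and $S$ is not, the result is [8, Theorem 4.3]. If both are deterministic, there is never more than one job present. So assume $A$ is not deterministic.

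By renewal theory, $\mathbb E[(\rho A_{\mathrm{res}})\wedge r]=h(r)$. Since $\rho\ge\frac12$ and $\mathbb P[V_r=0]=1-\rho_r$,

$$e_r\le2x+\frac{2(h(r)-h(x))}{1-\rho_r}\qquad(0\le x\le r).\tag{9.3}$$

Also, for $p\in(1,2)$, we have $\varphi_r(a)\le a^2\wedge ra\le a^pr^{2-p}$. Hence

$$h(r)\le\mathbb E[A^p]\,r^{2-p}.\tag{9.4}$$

**Part (a).** Let $r^*=(1-\rho)^{-1/(p-1)}$. By (9.3) with $x=0$ and (9.4),

$$\int_{r^*}^\infty\frac{e_r}{r^2}\,dr=O\Big(\frac{(r^*)^{1-p}}{1-\rho}\Big)=O(1).\tag{9.5}$$

The range $r\le r^*$ contributes at most $1+\log r^*$ to the integral in (9.1). Therefore

$$(1-\varepsilon)\,\mathbb E[N]^{\mathrm{Gtn}}\le\mathrm{OPT}+\frac1{p-1}\log\frac1{1-\rho}+O(1/\varepsilon).$$

Divide by $\mathrm{OPT}$ and apply Lemma 9.4(b). Letting $\rho\to1$ and then $\varepsilon\to0$ gives the bound $1+\frac2{p-1}=\frac{p+1}{p-1}$.

**Part (b).** The range $r\le r_0$ contributes at most $r_0$ to (9.1). So it suffices to show that
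$$\int_{r_0}^\infty\frac{e_r}{r^2}\,dr=o(\mathrm{OPT}).$$
Let $r^*=(1-\rho)^{-2}$. By (9.5) with $p=\frac32$, the range $r>r^*$ contributes $O(1)$.

Fix $\gamma\in(0,1)$ with $\gamma\le1/(4K)$. Call $r\in[r_0,r^*]$ *regular* if $h(\gamma r)\ge(1-\gamma)h(r)$.

For regular $r$, (9.3) with $x=\gamma r$ and Lemma 9.4(a) give $e_r\le2\gamma r+2\gamma K(\mathbb E[V_r]+e_r)$. Rearranging,
$$e_r\le4\gamma r+4\gamma K\,\mathbb E[V_r].$$
WINE gives $\int_0^\infty\mathbb E[V_r]\,r^{-2}\,dr\le\mathrm{OPT}$. So regular $r$ contribute at most $4\gamma\log r^*+4\gamma K\,\mathrm{OPT}$.

For irregular $r$, we have $\log\frac{h(r)}{h(\gamma r)}>\gamma$, and we use $e_r\le r$. Their contribution is at most

$$\frac1\gamma\int_1^{r^*}\log\frac{h(r)}{h(\gamma r)}\,\frac{dr}r\le\frac{\log(1/\gamma)}\gamma\,\log\frac{h(r^*)}{h(\gamma)}=o(\log r^*).$$

The inequality follows by telescoping. The last step holds because (9.4) applies for every $p<2$.

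By Lemma 9.4(b), $\log r^*\le(4+o(1))\,\mathrm{OPT}$. The whole integral is therefore at most $\big((16+4K)\gamma+o(1)\big)\mathrm{OPT}$. Since $\gamma$ can be arbitrarily small, the proof is complete. ∎

## 10 Conclusion

Gittins chooses its ranks without looking at the arrival process. For a single server with power-law renewal arrivals, this is harmless in heavy traffic for all job models exactly when the tail index is at least 2. For indices between 1 and 2, it can cost a constant factor, and no more.

Two questions remain. First, we have shown only that the worst-case heavy-traffic ratio for $\alpha\in(1,2)$ lies in $(1,\frac{\alpha+1}{\alpha-1}]$. We have not optimized either bound, and the true value is open. Second, our positive results concern one server. We leave open whether the multiserver and setup-time results of [8] hold under the moment condition of Theorem 4.2(b).
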